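# Min Max Generalization for Stochastic Batch Mode Reinforcement Learning: Guarantees for Dynamic Programming under Hilbertian Smoothness Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study min max generalization for discounted problems with stochastic transitions. The transition kernel is assumed to be $\alpha$-Hölder, with known constant $L$, for a maximum mean discrepancy. This prior couples the state-action pairs, and robust dynamic programming ignores the coupling. We analyze the resulting loss when the kernel is known exactly at finitely many pairs. For $\alpha\le 1/2$ there is no loss. For $\alpha=1$, the return that dynamic programming guarantees with constant $L$ is at least the best return that any policy, even an adaptive one, can guarantee with constant $2L$. These results hold on compact Euclidean state and action spaces. On finite spaces with a fixed discount factor, the computation takes polynomial time. Conversely, the min max problem is NP-hard for every rational $\alpha\in(1/2,1]$, and for $\alpha=1$ it is NP-hard to achieve any factor below $2$. With confidence balls in place of exact observations, a factor $\sqrt5$ on $L$ and on the radii suffices. The main tool is a vector-valued counterpart of McShane's minimal Lipschitz extension.

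## 1. Introduction

A batch mode reinforcement learning algorithm has to act in places that its sample does not cover. Min max generalization [1] handles this by choosing the behavior whose return is best against the worst environment compatible with the sample and a smoothness prior. Fonteneau, Ernst, Boigelot and Louveaux [2] proved that the inner minimization is NP-hard for deterministic Lipschitz systems, and gave two relaxations of its two-stage case. They left open longer horizons, non-Lipschitz environments and continuous actions.

A smoothness prior imposes two kinds of constraints. Some tie an unvisited state-action pair to the sample, and others tie two unvisited pairs to each other. Discarding the second kind makes dynamic programming possible. For two stages, [2] shows that they are redundant. It is natural to ask what they are worth in general, and whether any efficient algorithm can exploit them.

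We answer these questions for stochastic environments, with a discounted infinite horizon and a Hilbertian distance between next-state distributions. Let $B_c$ be the min max value when the Hölder constant of the prior is multiplied by $c$, and let $B_{DP}$ be the value given by dynamic programming. For exact observations we prove
$$B_{\kappa}\le B_{DP}\le B_1,\qquad \kappa=2^{\max(0,\,2\alpha-1)}.$$
Dynamic programming is thus exact up to exponent $1/2$, and loses at most a factor $2$ in the constant for Lipschitz priors. The factor does not depend on the dimension, the sample size or the discount factor. Unless P = NP, no polynomial-time algorithm improves either the exponent $1/2$ or the factor $2$.

The factor applies to the smoothness constant and not to the return. The worst environment may also be stochastic when the data are deterministic, so these results do not approximate the deterministic open-loop program of [2].

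The rest of the paper proceeds as follows.

- Section 2 discusses earlier work, and Section 3 formalizes the problem.
- Section 4 studies the coupling constraints:
  - one environment, with an enlarged constant, is at least as bad as the local worst case at every pair simultaneously (Theorem 4.2);
  - the problem is NP-hard above exponent $1/2$, even with an enlarged constant (Theorem 4.7).
- Section 5 studies the dynamic programming relaxation:
  - it is computable in polynomial time on finite spaces (Theorem 5.3);
  - it satisfies the inequalities above (Theorem 5.4).
- Section 6 concludes, and Appendix A proves the maximal inequality that yields the factor $2$.

## 2. Related Work

The relaxations of [2] were extended to $T$ stages in [3]. They are compared with each other and shown to converge as the sample becomes dense. Lipschitz value iteration [4] gives bounds under a prior on the $Q$-function rather than on the dynamics. Kernel embeddings of transition laws are used in [5].

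Robust dynamic programming is exact for *rectangular* uncertainty sets, which are products over state-action pairs [6, 7]. For general sets, policy evaluation is NP-hard [8]. Factor models form a tractable non-rectangular family [9]. Grand-Clément, Si and Wang [10] characterize exactness by a simultaneous solvability property. Our case $\alpha\le1/2$ establishes the form of that property which applies to rewards independent of the next state. Li, Kuhn and Sutter [11] bound the error of a gradient method by an instance-dependent degree of non-rectangularity. We know of no earlier universal or sharp guarantee for discarding smoothness constraints.

Real-valued Lipschitz data have a pointwise smallest extension [12]. Hilbert-valued data also extend [13], and they do so from any metric space when the exponent is at most $1/2$ [14]. Those theorems do not optimize an objective at all points at once. Our use of reversible Markov chains as dual certificates follows Ball [15]; see [16] for maximal inequalities in that setting. For $p=2$ and zero boundary values, our Lemma 4.4 is a discrete form of Maz'ya's capacitary inequality with constant $4$ [17]. Our proof keeps this constant for arbitrary boundary values. The hardness proof uses the standard list-decoding analysis of Label Cover [18, 19].

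## 3. Problem Formalization

### 3.1. Batch Mode Reinforcement Learning

The state space $\mathcal X\subset\mathbb R^d$ and the action space $\mathcal U\subset\mathbb R^{d'}$ are compact, and may be finite. We equip $\mathcal Z=\mathcal X\times\mathcal U$ with the Euclidean norm $|\cdot|$. Let $K$ be the set of Borel probability measures on $\mathcal X$. An *environment* is a measurable map $P:\mathcal Z\to K$ giving the law of the next state.

A policy $\pi$ may be randomized and history-dependent. Given $x_0\in\mathcal X$, $\gamma\in(0,1)$ and a continuous reward $\rho$, its return is
$$J^\pi(P)=\mathbb E\sum_{t\ge0}\gamma^t\rho(x_t,u_t).$$
We treat $\rho$ as known. If it is only sampled and Lipschitz, as in [2], one replaces it by its smallest Lipschitz extension, which is the worst case for every policy and environment.

Fix a continuous map $\varphi$ from $\mathcal X$ to a real Hilbert space such that $Q\mapsto\int\varphi\,dQ$ is injective on $K$. This affine map is a homeomorphism for the weak topology on $K$. We use it to identify $K$ with a compact convex subset of the Hilbert space. The distance $\|Q-Q'\|$ is then a *maximum mean discrepancy* [20].

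Examples include the Euclidean distance between probability vectors, Gaussian kernel distances, and the energy distance [21]. The last is normalized so that $\|\delta_y-\delta_{y'}\|^2=|y-y'|$. On the line it is the *Cramér distance*
$$\|Q-Q'\|^2=\int_{\mathbb R}\big(Q((t,\infty))-Q'((t,\infty))\big)^2dt .$$

The sample consists of $n\ge1$ triples $(z_k,Q_k,\varepsilon_k)\in\mathcal Z\times K\times[0,\infty)$. Each states that $\|P(z_k)-Q_k\|\le\varepsilon_k$. For instance, $Q_k$ may be an empirical measure and $\varepsilon_k$ a confidence radius. The sample is *exact* if every $\varepsilon_k$ is zero. Deterministic transitions give the exact sample $Q_k=\delta_{y_k}$.

### 3.2. Min Max Generalization under Hölder Continuity Assumptions

Fix $L>0$ and $\alpha\in(0,1]$.

**Definition 3.1 (Compatible Environments).** For $c\ge1$, $\mathcal M_c$ is the set of maps $P:\mathcal Z\to K$ such that, for all $z,z'$ and $k$,
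$$\|P(z)-P(z')\|\le cL|z-z'|^\alpha,\qquad \|P(z_k)-Q_k\|\le c\,\varepsilon_k .$$

The true environment is assumed to lie in $\mathcal M_1$, so this set is nonempty. A separate prior for each of finitely many actions, as in [2], is obtained by placing the actions far apart.

**Definition 3.2 (Min Max Value).** $B_c=\sup_\pi\inf_{P\in\mathcal M_c}J^\pi(P)$.

The min max generalization problem asks for $B_1$ and a policy attaining it.

**Definition 3.3 (Inflation Factors).** Let
$$\kappa(\alpha)=2^{\max(0,\,2\alpha-1)},\qquad \lambda(\alpha)=\sup_{0<s<1}\frac{1-s^{2\alpha}}{(1-s)^\alpha}.$$
Set $c_*=\kappa(\alpha)$ if the sample is exact, and $c_*=\sqrt{1+\kappa(\alpha)^2}$ otherwise.

We have $\lambda(\alpha)\le2$ and $\lambda(1)=\kappa(1)=2$. Moreover $\lambda(\alpha)>1$ for $\alpha>1/2$, because the quotient is then $1+\alpha s+o(s)$ near $s=0$.

In complexity statements, $\alpha$ is a fixed rational and $\mathcal X$ and $\mathcal U$ are finite. All data are rational, including the inner products $\langle\varphi(x),\varphi(x')\rangle$.

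## 4. The Coupling Constraints

### 4.1. Decoupling State-action Pairs

**Definition 4.1 (Local Set).** With $R_k(z)=\varepsilon_k+L|z-z_k|^\alpha$, let
$$\mathcal Q(z)=\{Q\in K:\ \|Q-Q_k\|\le R_k(z)\text{ for }k=1,\dots,n\}.$$

This compact convex set contains $P(z)$ for every $P\in\mathcal M_1$.

**Theorem 4.2.** *Let $v:K\to\mathbb R$ be continuous and convex, and let $m(z)=\min_{\mathcal Q(z)}v$. There is $P\in\mathcal M_{c_*}$ such that $v(P(z))\le m(z)$ for all $z\in\mathcal Z$.*

The proof applies to any compact convex subset $K$ of a Hilbert space and any subset $\mathcal Z$ of a Euclidean space. It averages the local minimizers along a random walk, so we first set up some notation.

A *network* is a finite connected graph with vertex set $N$, positive edge weights $w_{xy}$ and a nonempty boundary $A\subset N$. Put $w_x=\sum_yw_{xy}$. For Hilbert-valued functions on $N$, define
$$\mathcal E(f,g)=\sum_{\{x,y\}}w_{xy}\langle f(x)-f(y),g(x)-g(y)\rangle,\qquad \Delta g(x)=\sum_yw_{xy}(g(x)-g(y)).$$
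Write $\mathcal E(f)=\mathcal E(f,f)$. Summation by parts gives $\mathcal E(f,g)=\sum_x\langle f(x),\Delta g(x)\rangle$.

Let $(W_i)$ be the walk with transition probabilities $w_{xy}/w_x$, stopped at $\tau=\min\{i\ge0:W_i\in A\}$. For $S\subset N$, put
$$e_S(x)=\mathbb P_x(W_i\in S\text{ for some }i\le\tau).$$
Then $e_S=1$ on $S$ and $e_S=0$ on $A\setminus S$. Also $\Delta e_S=0$ outside $A\cup S$, and $\Delta e_S\ge0$ outside $A$.

An *excursion* is a walk $\omega=(\omega_0,\dots,\omega_\ell)$, $\ell\ge1$, which is in $A$ exactly at times $0$ and $\ell$. Give it the mass
$$\mu(\omega)=\prod_{0\le i<\ell}w_{\omega_i\omega_{i+1}}\Big/\prod_{0<i<\ell}w_{\omega_i}.$$
We also write $\mu(\cdot)$ for integrals against this measure. It is invariant under time reversal. The excursions beginning with $(a,x)$ have total mass $w_{ax}$, and continue as the stopped walk from $x$.

Finally, fix a total order on $N$. Let $\omega^*$ be the highest vertex of $\omega$, and let $W^*$ be the highest of $W_0,\dots,W_\tau$. For a function $y$ on $N$, define
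$$(Ty)(x)=\mathbb E_x\,y(W^*).$$

**Lemma 4.3.** *(i) If $S'\subset S$, then $\mathcal E(e_S,e_{S'})=\mu(\omega_0\notin S,\ \omega\text{ meets }S')$.*

*(ii) For every Hilbert-valued $y$, $\ \mathcal E(Ty)=\mu\big(\|y(\omega^*)-y(\omega_0)\|^2\big)$.*

*Proof.* (i) The function $e_S-1$ vanishes on $S$, and $\Delta e_{S'}$ vanishes outside $A\cup S'$. Hence
$$\mathcal E(e_S,e_{S'})=\sum_{a\in A\setminus S}(e_S(a)-1)\Delta e_{S'}(a)=\sum_{a\in A\setminus S}\sum_xw_{ax}e_{S'}(x),$$
which is the stated mass.

(ii) Working in coordinates, it suffices to prove, for real $y$ and $y'$, that
$$\mathcal E(Ty,Ty')=\mu\big((y(\omega^*)-y(\omega_0))(y'(\omega^*)-y'(\omega_0))\big).$$
Both sides are symmetric and bilinear. Indicators of upper sets span all functions, and upper sets are nested. So take $y=1_S$ and $y'=1_{S'}$ with upper sets $S'\subset S$. Then $Ty=e_S$ and $Ty'=e_{S'}$. The integrand is the indicator of $\{\omega_0\notin S,\ \omega^*\in S'\}$, and (i) applies. ∎

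**Lemma 4.4.** *For every ordered network, every $\zeta:N\to\mathbb R^D$ and every $p\in(0,2]$,*
$$\mu\big(|\zeta(\omega^*)-\zeta(\omega_0)|^p\big)\le4^{\max(0,\,p-1)}\sum_{\{x,y\}}w_{xy}|\zeta(x)-\zeta(y)|^p .$$

This lemma is proved in Appendix A.

*Proof of Theorem 4.2.* Each required inequality defines a closed subset of the compact space $K^{\mathcal Z}$. By the finite intersection property, we may replace $\mathcal Z$ by a finite subset $\mathcal Z_0$ containing every $z_k$.

*Duality.* Take the complete graph on $\mathcal Z_0$, and give the edge $\{z,z'\}$ the length $L|z-z'|^\alpha$. For each $k$, attach a new vertex $a_k$ to $z_k$ by an edge of length $\varepsilon_k$. Denote these lengths by $l_{xy}$, and put $A=\{a_1,\dots,a_n\}$.

Let $\mathcal G$ be the nonempty compact convex set of $K$-valued maps $g$ on the vertices with
$$g(a_k)=Q_k\ \text{ for all }k,\qquad v(g(z))\le m(z)\ \text{ for all }z\in\mathcal Z_0 .$$
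We need $g\in\mathcal G$ with $\|g(x)-g(y)\|\le c_*l_{xy}$ on every edge. Suppose there is none. Apply the minimax theorem to
$$\sum w_{xy}\big(\|g(x)-g(y)\|^2-c_*^2l_{xy}^2\big),$$
which is convex in $g$ and linear in the probability vector $w$. It gives weights such that
$$\min_{g\in\mathcal G}\mathcal E(g)>c_*^2(E_1+E_2).\tag{4.1}$$
Here $E_1$ and $E_2$ are the sums of $w_{xy}l_{xy}^2$ over the attached edges and over the edges within $\mathcal Z_0$, respectively. A small perturbation makes all weights positive and preserves (4.1).

*Averaging.* Put $y(a_k)=Q_k$. For $z\in\mathcal Z_0$, choose $y(z)\in\mathcal Q(z)$ with $v(y(z))=m(z)$. Order the vertices so that $A$ lies below $\mathcal Z_0$ and $m$ is nonincreasing along $\mathcal Z_0$. Let $g=Ty$.

Then $g(a_k)=Q_k$. For $z\in\mathcal Z_0$, the value $g(z)$ is a convex combination of points $y(z')$ with $m(z')\le m(z)$. Thus $g\in\mathcal G$.

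An excursion from $a_k$ visits $z_k$, so $\omega^*\in\mathcal Z_0$. Since $y(\omega^*)\in\mathcal Q(\omega^*)$,
$$\|y(\omega^*)-y(\omega_0)\|\le\varepsilon_k+L|\omega^*-z_k|^\alpha .$$
These excursions have total mass $w_{a_kz_k}$. Set $\zeta(z)=z$ and $\zeta(a_k)=z_k$. Lemma 4.3(ii), Minkowski's inequality and Lemma 4.4 with $p=2\alpha$ give
$$\sqrt{\mathcal E(g)}\le\sqrt{E_1}+L\,\mu\big(|\zeta(\omega^*)-\zeta(\omega_0)|^{2\alpha}\big)^{1/2}\le\sqrt{E_1}+\kappa(\alpha)\sqrt{E_2}.$$
For an exact sample, $E_1=0$. In general, the Cauchy–Schwarz inequality bounds the right side by $\sqrt{1+\kappa(\alpha)^2}\sqrt{E_1+E_2}$. Either way, (4.1) is contradicted. ∎

### 4.2. Complexity above Exponent One Half

In this subsection, $\alpha=p_1/p_2\in(1/2,1]$ with positive integers $p_1,p_2$, and $1\le c<\lambda(\alpha)$. We use the Cramér distance.

Choose $s\in(0,1)$, the $p_2$-th power of a rational, with $(1-s^{2\alpha})^2>c^2(1-s)^{2\alpha}$. We can then choose a small rational $\beta\in(0,1)$ and a large integer $q$ such that
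$$(1-\beta)^2\big(1+(q-1)(1-s^{2\alpha})\big)>c^2\Big(1+(q-1)\frac{(1-s)^{2\alpha}}{1-s^{2\alpha}}\Big).\tag{4.2}$$
For a scale $r>0$, put $r_0=0$, $r_j=rs^{1-j}$ for $1\le j\le q$, and $t_j=r_j^{2\alpha}$.

**Lemma 4.5.** *Let $\mathcal X\subset[0,\infty)$ be finite with $\mathcal X\cap[0,t_q]=\{t_0,\dots,t_q\}$. Consider sequences $g_0,\dots,g_q\in K$ with $g_0=\delta_0$.*

*(i) For each $i\ge1$, there is such a sequence with $g_i=\delta_{t_i}$ and $\|g_j-g_{j'}\|\le|r_j-r_{j'}|^\alpha$ for all $j,j'$.*

*(ii) If $\|g_j-g_{j-1}\|\le c(r_j-r_{j-1})^\alpha$ for all $j$, then $g_i([0,t_i))\ge\beta$ for some $i\ge1$.*

*Proof.* (i) Take $g_j=(1-\xi_j)\delta_0+\xi_j\delta_{t_i}$ with $\xi_j=\min(1,(r_j/r_i)^\alpha)$. Then
$$\|g_j-g_{j'}\|=|\xi_j-\xi_{j'}|\,r_i^\alpha\le|r_j-r_{j'}|^\alpha .$$

(ii) Put $d_k=t_k-t_{k-1}$ and $D_{jk}=(g_j-g_{j-1})([t_k,\infty))$. Then $\|g_j-g_{j-1}\|^2\ge\sum_kd_kD_{jk}^2$. If the conclusion fails, then $\sum_{j\le k}D_{jk}>1-\beta$ for every $k\ge1$. By the Cauchy–Schwarz inequality,
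$$(1-\beta)^2\le t_k\sum_jD_{jk}^2/d_j .$$
Multiplying by $d_k/t_k$ and summing over $k$ yields
$$(1-\beta)^2\sum_{k=1}^q\frac{d_k}{t_k}\le c^2\sum_{j=1}^q\frac{(r_j-r_{j-1})^{2\alpha}}{d_j}.$$
The first term of each sum equals $1$. The other terms equal $1-s^{2\alpha}$ on the left and $(1-s)^{2\alpha}/(1-s^{2\alpha})$ on the right. This contradicts (4.2). ∎

**Corollary 4.6.** *For rational $\alpha>1/2$ and exact samples, the abstract form of Theorem 4.2 fails with any factor below $\lambda(\alpha)$. In particular, the factor $2$ is optimal for $\alpha=1$.*

*Proof.* Take the domain $\{r_0,\dots,r_q\}$, the constant $L=1$ and the sample $(0,\delta_0,0)$. Let $v(Q)=\sum_k\theta^kQ(\{t_k\})$ with $0<\theta<\beta$. Part (i) gives $m(r_i)\le\theta^i$. By part (ii), every extension with constant $c$ has value at least $\beta\theta^{i-1}>\theta^i$ at some $r_i$. ∎

**Theorem 4.7.** *Let $\alpha\in(1/2,1]$ and $\gamma\in(0,1)$ be rational, and let $1\le c<\lambda(\alpha)$. There is a constant $J_0>0$ for which it is NP-hard to distinguish $B_1\le J_0$ from $B_c\ge2J_0$. This holds with states on the line, one action, rewards in $[0,1]$, an exact sample and the Cramér distance.*

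*Proof.* A Label Cover instance is a bipartite graph without isolated vertices, with a map $\psi_e:\{1,\dots,n_A\}\to\{1,\dots,n_B\}$ on each edge. A labeling satisfies $e=(a,b)$ if $\psi_e$ sends the label of $a$ to the label of $b$. By [18, 19], for every $\delta>0$ there are constants $n_A,n_B$ for which it is NP-hard to distinguish the following cases:

- some labeling satisfies every edge;
- no labeling satisfies more than a fraction $\delta$ of the edges.

Take $\delta=1/(2q)$. By adding unused labels, assume $n_B\ge q$. Set
$$\theta=\frac{\beta}{8q\,n_B^q},\qquad \Theta=\sum_{i=1}^q\theta^{-i},\qquad J_0=\frac{\gamma^4q}{\Theta}.$$
Let $r$ be the $p_2$-th power of an integer, large enough that $t_1\ge n_A$ and $t_j-t_{j-1}\ge1$ for all $j$.

*States.* The states form groups, described below by offsets from their left ends. The number $h$ is specified next.

- The terminal group is $\{t_0,\dots,t_q\}$.
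- The initial state and a sink each form a group.
- Each left vertex $a$ has a *choice group* $\{a^\circ,a\}$, with offsets $0$ and $hr_1$.
- Each left vertex $a$ has a *label group* of states $(a,\sigma)$, $1\le\sigma\le n_A$, with offsets $\sigma-1$.
- For each right vertex $b$ and each tuple $\nu=(\nu_1,\dots,\nu_q)$ of distinct right labels, there is a *test group* of states $(b,\nu,j)$, $0\le j\le q$, with offsets $hr_j$.

Place the left ends at consecutive multiples of $t_q+32t_1$, starting with the terminal group at $0$. Let $M$ be the least integer exceeding both $r_q$ and the number of groups times $t_q+32t_1$. Put $h=M^{-p_2}$ and $L=M^{p_1}$, so that $Lh^\alpha=1$.

Distinct groups are at least $32t_1$ apart. All Cramér distances are at most $\sqrt M\le L$, so the Hölder constraint is automatic between states at distance at least $1$. It therefore matters only within a choice group or a test group.

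*Sample and rewards.* The following transitions are sampled exactly.

- The initial state leads to the state $a$, where $a$ is the left endpoint of a uniform edge.
- The state $a^\circ$ leads to $(a,1)$, and $(b,\nu,0)$ leads to $t_0$.
- From $(a,\sigma)$, draw a uniform edge $e=(a,b)$ at $a$. Draw $i\in\{1,\dots,q\}$ with probability $\theta^{-i}/\Theta$. Draw $\nu$ uniformly subject to $\nu_i=\psi_e(\sigma)$. The next state is $(b,\nu,i)$.
- The terminal states and the sink lead to the sink.

The reward is $\theta^k$ at $t_k$ and zero elsewhere. The instance has polynomial size. The set $\mathcal M_1$ is nonempty, since $P$ can be taken constant on each choice group and each test group.

*Satisfiable instances.* Fix a satisfying labeling. Send $a$ to $(a,\sigma)$, where $\sigma$ is its label. This is compatible, because
$$\|\delta_{(a,\sigma)}-\delta_{(a,1)}\|^2=\sigma-1\le t_1=L^2(hr_1)^{2\alpha}.$$
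If the label of $b$ equals $\nu_i$, use Lemma 4.5(i) with this $i$ on the test group $(b,\nu)$. On the remaining test groups, use $\delta_0$.

This defines $P\in\mathcal M_1$. Every test state $(b,\nu,i)$ that is reached leads to $t_i$. The return is therefore $\gamma^4\sum_i(\theta^{-i}/\Theta)\theta^i=J_0$.

*Instances of value at most $\delta$.* Let $P\in\mathcal M_c$. Let $m_-$ and $m_+$ be the masses that $P(a)$ puts to the left and to the right of the label group of $a$. Integrating over the gaps around that group gives
$$32t_1(m_-^2+m_+^2)\le\|P(a)-\delta_{(a,1)}\|^2\le c^2t_1\le4t_1 .$$
So $m_-+m_+\le1/2$. Let $\sigma_a$ be a random label drawn from $P(a)$ conditioned on the label group.

Call $(b,\nu,i)$, with $i\ge1$, *costly* if $P(b,\nu,i)([0,t_i))\ge\beta$. Let $\Lambda_b$ be the set of right labels $y$ for which no state $(b,\nu,i)$ with $\nu_i=y$ is costly. By Lemma 4.5(ii), each test group contains a costly state. No tuple $\nu$ can therefore consist of elements of $\Lambda_b$ only, and so $|\Lambda_b|<q$.

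Label each $a$ by $\sigma_a$. Independently, label each $b$ by a uniform element of $\Lambda_b$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at most $1/(2q)$. Hence, for a uniform edge $e=(a,b)$,
$$\mathbb P\big(\psi_e(\sigma_a)\in\Lambda_b\big)\le1/2 .$$

Thus, with probability at least $1/4$, the system is in a state $(a,\sigma)$ at time $2$ and draws an edge with $\psi_e(\sigma)\notin\Lambda_b$. Given this, some costly state $(b,\nu,i)$ is reached with probability at least $\theta^{-i}/(\Theta n_B^q)$. From there, the next reward has mean at least $\beta\theta^{i-1}$. All rewards are nonnegative, so the return is at least
$$\frac{\gamma^4}{4}\cdot\frac{\beta}{\theta\,\Theta\,n_B^q}=2J_0 .\qquad∎$$

## 5. The Dynamic Programming Relaxation Scheme

### 5.1. The Bellman Bound

For continuous $V:\mathcal X\to\mathbb R$, put
$$m_V(z)=\min_{Q\in\mathcal Q(z)}\int V\,dQ,\qquad(\mathcal BV)(x)=\max_{u\in\mathcal U}\big[\rho(x,u)+\gamma\,m_V(x,u)\big].$$

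**Lemma 5.1.** *If $Q\in K$ satisfies $\|Q-Q_k\|^2\le R_k(z)^2+\delta$ for all $k$, then $Q$ is within distance $\sqrt\delta$ of $\mathcal Q(z)$.*

*Proof.* Take $Q^0\in\mathcal Q(z)$ and let $D=\|Q-Q^0\|$. We may assume $D^2>\delta$. Put $\xi=\delta/D^2$ and $Q'=(1-\xi)Q+\xi Q^0$. Then
$$\|Q'-Q_k\|^2\le R_k(z)^2+(1-\xi)\delta-\xi(1-\xi)D^2=R_k(z)^2,$$
and $\|Q'-Q\|=\delta/D\le\sqrt\delta$. ∎

It follows that $\mathcal Q$ is continuous for the Hausdorff distance. The map $Q\mapsto\int V\,dQ$ is uniformly continuous on $K$, so $m_V$ is continuous. Thus $\mathcal B$ is a $\gamma$-contraction of $C(\mathcal X)$.

**Definition 5.2 (Bellman Bound).** Let $V^*$ be the fixed point of $\mathcal B$, and let $B_{DP}=V^*(x_0)$. Let $\pi_{DP}$ be a measurable stationary policy attaining the maximum in $\mathcal BV^*$. Such a policy exists by the measurable maximum theorem.

**Theorem 5.3.** *On finite instances, given $\eta>0$, one can compute a stationary policy $\pi$ and a number $\tilde B$ with*
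$$B_{DP}-\eta\le\tilde B\le\inf_{P\in\mathcal M_1}J^\pi(P)$$
*in time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\eta)$.*

*Proof.* Each $m_V(z)$ is the value of a conic quadratic program. Replace each $R_k(z)^2$ by a rational number in $[R_k(z)^2+\delta,\ R_k(z)^2+2\delta]$. The enlarged feasible set contains a ball, relative to the simplex, of radius at least $2^{-\mathrm{poly}}\delta$. The ellipsoid method [22] therefore optimizes over it in polynomial time.

By Lemma 5.1, the enlarged set is within $\sqrt{2\delta}$ of $\mathcal Q(z)$. The rational Gram matrix is positive definite on vectors with zero sum. Hence the enlargement changes the optimal value by at most $2^{\mathrm{poly}}\|V\|_\infty\sqrt\delta$. We can thus evaluate $m_V(z)$ to any accuracy $\eta'$ in time polynomial in the input size and $\log(1/\eta')$.

Value iteration with this accuracy approximates $V^*$ within $O(\eta'/(1-\gamma))$ after polynomially many steps. An approximately greedy policy then satisfies, for all $x$ and all $P\in\mathcal M_1$,
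$$\rho(x,\pi(x))+\gamma\int V^*dP(x,\pi(x))\ge V^*(x)-O\big(\eta'/(1-\gamma)\big).$$
Iteration gives $J^\pi(P)\ge B_{DP}-O(\eta'/(1-\gamma)^2)$. Take $\eta'$ to be a small multiple of $(1-\gamma)^2\eta$, and obtain $\tilde B$ by subtracting the error bounds from the computed value at $x_0$. ∎

### 5.2. Comparing the Bounds

**Theorem 5.4.** *There is an environment $P^-\in\mathcal M_{c_*}$ such that, for every initial state $x_0$, every policy $\pi$ and every $P\in\mathcal M_1$,*
$$J^\pi(P^-)\le V^*(x_0)\le J^{\pi_{DP}}(P).$$
*In particular, $B_{c_*}\le B_{DP}\le B_1$.*

*Proof.* For $P\in\mathcal M_1$ we have $P(z)\in\mathcal Q(z)$, and therefore
$$V^*(x)\le\rho(x,\pi_{DP}(x))+\gamma\int V^*dP(x,\pi_{DP}(x)).$$
Iteration proves the right inequality.

Now apply Theorem 4.2 to $v(Q)=\int V^*dQ$. It gives $P^-\in\mathcal M_{c_*}$, which is continuous and hence measurable, such that for all $(x,u)$,
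$$\rho(x,u)+\gamma\int V^*dP^-(x,u)\le\rho(x,u)+\gamma\,m_{V^*}(x,u)\le V^*(x).$$
Under any policy in $P^-$, the process $\sum_{i<t}\gamma^i\rho(x_i,u_i)+\gamma^tV^*(x_t)$ is thus a bounded supermartingale. Letting $t\to\infty$ proves the left inequality. ∎

The environment $P^-$ does not depend on the policy or on the initial state. The upper bound therefore holds even for an agent that is told $P^-$ in advance.

**Corollary 5.5.** *For an exact sample and $\alpha\le1/2$, the pair $(\pi_{DP},P^-)$ is a saddle point of the min max problem, and $B_1=B_{DP}$.*

Say that an algorithm *achieves the factor $c$* if, for each $\eta>0$, it returns a number in $[B_c-\eta,\ B_1]$. The next theorem collects our results.

**Theorem 5.6.** *Consider finite instances with exact samples, for fixed rational $\alpha\in(0,1]$ and $\gamma\in(0,1)$.*

1. *If $\alpha\le1/2$, dynamic programming solves the min max problem to any accuracy in polynomial time.*
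2. *If $1/2<\alpha\le1$, it achieves the factor $2^{2\alpha-1}$ in polynomial time. Unless P = NP, no polynomial-time algorithm achieves a factor below $\lambda(\alpha)$, and $\lambda(\alpha)>1$.*
3. *In particular, if $\alpha=1$ and P ≠ NP, the best factor achievable in polynomial time is exactly $2$.*

*Proof.* The positive statements follow from Theorems 5.3 and 5.4. An algorithm achieving $c<\lambda(\alpha)$, run with $\eta=J_0/2$, would distinguish the two cases of Theorem 4.7. ∎

### 5.3. Remarks

*Finite horizons.* The inequalities of Theorem 5.4 also hold for $T$-stage returns when a different compatible environment may be used at each stage. One applies Theorem 4.2 to each value function of the backward recursion. This argument does not cover a finite horizon with a single time-invariant environment.

*Deterministic systems.* For the energy distance and $\alpha=1/2$, the deterministic members of $\mathcal M_1$ are exactly the $L^2$-Lipschitz systems that match the sample. The NP-hard class of [2] therefore lies inside a convex class for which the discounted min max problem satisfies an exact Bellman equation. The resulting guarantee is valid for deterministic systems, but may be weaker than one that exploits determinism.

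## 6. Conclusions

For discounted stochastic problems with Hilbertian smoothness priors and exact samples, the constraints between unvisited state-action pairs do not affect the min max value up to exponent $1/2$. Above that exponent they make the problem NP-hard. For Lipschitz priors they are worth a factor $2$ in the constant, and no polynomial-time algorithm recovers any part of this factor on all instances unless P = NP.

We have not determined the optimal factor for $1/2<\alpha<1$, where it lies between $\lambda(\alpha)$ and $2^{2\alpha-1}$, or for inexact samples. Non-Hilbertian distances, such as the Wasserstein distance, are also left open.

## Appendix A. Proof of Lemma 4.4

**The case $p\le1$.** Let $G(x)=\mu(\#\{i<\ell:\omega_i=x\})$, which is finite. We have $G(a)=w_a$ on $A$, and $G(y)=\sum_xG(x)w_{xy}/w_x$ outside $A$. Thus $G(x)/w_x$ is harmonic outside $A$ and equals $1$ on $A$, so it equals $1$ everywhere. Consequently, for every symmetric function $F$ on the edges,
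$$\mu\Big(\sum_{i<\ell}F(\omega_i,\omega_{i+1})\Big)=2\sum_{\{x,y\}}w_{xy}F(x,y).\tag{A.1}$$
By time reversal, the left side of the lemma equals
$$\tfrac12\,\mu\big(|\zeta(\omega^*)-\zeta(\omega_0)|^p+|\zeta(\omega^*)-\zeta(\omega_\ell)|^p\big).\tag{A.2}$$
For $p\le1$, the integrand is at most $\sum_{i<\ell}|\zeta(\omega_{i+1})-\zeta(\omega_i)|^p$. Now apply (A.1).

**The case $p=2$.** For a real function $f$ on $N$, write $f_i=f(\omega_i)$. We prove that
$$\mu\Big(\max_i\tfrac12\big[(f_i-f_0)^2+(f_i-f_\ell)^2\big]\Big)\le4\,\mathcal E(f).\tag{A.3}$$
Applied to each coordinate of $\zeta$ in (A.2), this gives the lemma for $p=2$.

For $t\in\mathbb R$, define
$$\chi_t=1_{\{f>t\}},\qquad \overline e_t=e_{\{f>t\}},\qquad \underline e_t=1-e_{\{f\le t\}},\qquad h_t(x)=\mathbb P_x(f(W_\tau)>t).$$
These four functions agree on $A$. Both $\chi_t$ and $h_t$ lie between $\underline e_t$ and $\overline e_t$. We use four facts, each for $s<t$.

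(a) $\mathcal E(\chi_s,\overline e_t)=\mathcal E(\overline e_s,\overline e_t)$ and $\mathcal E(\underline e_s,\chi_t)=\mathcal E(\underline e_s,\underline e_t)$. For the first, $\overline e_s-\chi_s$ vanishes on $A\cup\{f>s\}$, a set containing the support of $\Delta\overline e_t$. For the second, $\chi_t-\underline e_t$ vanishes on $A\cup\{f\le t\}$, a set containing the support of $\Delta\underline e_s$.

(b) $\mathcal E(\overline e_s,\chi_t)\ge0$ and $\mathcal E(\chi_s,\underline e_t)\ge0$. Indeed, on an edge where $\chi_t$ changes, $\overline e_s=1$ at the endpoint with larger $f$. On an edge where $\chi_s$ changes, $\underline e_t=0$ at the endpoint with smaller $f$.

(c) $\mathcal E(\overline e_s,\chi_t)\ge\mathcal E(\overline e_s,\underline e_t)$. Indeed, $\chi_t-\underline e_t$ is nonnegative and vanishes on $A$, while $\Delta\overline e_s\ge0$ outside $A$.

(d) $\mathcal E(\underline e_s,\overline e_t)\le\mathcal E(h_s,\overline e_t)=\mathcal E(h_s,h_t)$. The inequality follows as in (c). The equality holds because $\Delta h_s=0$ outside $A$ and $\overline e_t=h_t$ on $A$.

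Put $H_t=\overline e_t+\underline e_t-2\chi_t$. Expanding and using (a) gives
$$\begin{aligned}4\mathcal E(\chi_s,\chi_t)-\mathcal E(H_s,H_t)={}&\mathcal E(\overline e_s,\overline e_t)+\mathcal E(\underline e_s,\underline e_t)-\mathcal E(\underline e_s,\overline e_t)\\&+\big[2\mathcal E(\overline e_s,\chi_t)+2\mathcal E(\chi_s,\underline e_t)-\mathcal E(\overline e_s,\underline e_t)\big].\end{aligned}$$
The bracket is nonnegative by (b) and (c). With (d), we obtain
$$4\mathcal E(\chi_s,\chi_t)-\mathcal E(H_s,H_t)\ge\mathcal E(\overline e_s,\overline e_t)+\mathcal E(\underline e_s,\underline e_t)-\mathcal E(h_s,h_t).\tag{A.4}$$

Apply $2\iint_{s<t}ds\,dt$ to (A.4). Only the range $[\min f,\max f]$ contributes. The left side becomes $4\mathcal E(f)-\mathcal E(\int H_t\,dt)$, which is at most $4\mathcal E(f)$.

For the right side, let $f_+=\max_if_i$ and $f_-=\min_if_i$. Lemma 4.3(i) gives
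$$\mathcal E(\overline e_s,\overline e_t)=\mu(f_0\le s,\ f_+>t),\qquad \mathcal E(\underline e_s,\underline e_t)=\mu(f_0>t,\ f_-\le s).$$
These terms integrate to $\mu((f_+-f_0)^2)$ and $\mu((f_0-f_-)^2)$. The term $\mathcal E(h_s,h_t)$ integrates to $\mathcal E(\hat f)$, where $\hat f(x)=\mathbb E_xf(W_\tau)$. Summation by parts and time reversal give
$$\mathcal E(\hat f)=\mu\big(f_0(f_0-f_\ell)\big)=\tfrac12\,\mu\big((f_0-f_\ell)^2\big).$$

Write $\Phi(x)=\frac12[(x-f_0)^2+(x-f_\ell)^2]$. One more use of time reversal yields
$$4\,\mathcal E(f)\ge\mu\big(\Phi(f_+)+\Phi(f_-)-\tfrac12(f_0-f_\ell)^2\big).$$
Neither $f_+$ nor $f_-$ lies strictly between $f_0$ and $f_\ell$. Hence both $\Phi(f_+)$ and $\Phi(f_-)$ are at least $\frac12(f_0-f_\ell)^2$. The integrand is therefore at least $\max(\Phi(f_+),\Phi(f_-))$, which equals $\max_i\Phi(f_i)$ by convexity. This proves (A.3).

**The case $1<p<2$.** For an antisymmetric function $\xi$ on the oriented edges, put
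$$\|\xi\|_p^p=\sum_{\{x,y\}}w_{xy}|\xi(x,y)|^p,\qquad S_i=\sum_{j<i}\xi(\omega_j,\omega_{j+1}).$$
Let $I\xi(\omega)$ be the mean of $S_i$ over the indices $i$ with $\omega_i=\omega^*$. The operator $I$ is linear, and time reversal changes $I\xi$ into $I\xi-S_\ell$. By (A.1),
$$\|I\xi\|_{L^1(\mu)}=\tfrac12\,\mu(|I\xi|+|I\xi-S_\ell|)\le\|\xi\|_1 .$$
For real $\xi$, reversal and convexity give $\|I\xi\|_{L^2(\mu)}^2\le\mu(\Psi)$, where $\Psi=\max_i\frac12[S_i^2+(S_i-S_\ell)^2]$.

We claim that $\mu(\Psi)\le4\|\xi\|_2^2$. By homogeneity and Fatou's lemma, we may assume that $\xi$ is integer-valued. Form a graph on $N\times\{1,\dots,M\}$ by joining $(x,k)$ to $(y,k+\xi(x,y))$ with weight $w_{xy}$ whenever both levels are in range. Take $A\times\{1,\dots,M\}$ as its boundary. The function $f(x,k)=k$ has energy at most $M\|\xi\|_2^2$.

A fixed excursion $\omega$ lifts to an excursion of the same mass for all but a number of starting levels that is bounded independently of $M$. Distinct excursions or starting levels give distinct lifts. Apply (A.3) to each component that meets the boundary. For every finite set $\Omega$ of excursions, this gives
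$$(M-C_\Omega)\sum_{\omega\in\Omega}\mu(\omega)\Psi(\omega)\le4M\|\xi\|_2^2 ,$$
with $C_\Omega$ independent of $M$. Letting $M\to\infty$ and then enlarging $\Omega$ proves the claim.

Thus $I$ has norm at most $1$ on $L^1$ and at most $2$ on $L^2$. Both bounds also hold for complex $\xi$, the second by separating real and imaginary parts. The Riesz–Thorin theorem gives
$$\|I\xi\|_{L^p(\mu)}^p\le4^{p-1}\|\xi\|_p^p .$$
Finally, take $\xi(x,y)=\langle g,\zeta(y)-\zeta(x)\rangle$ for a standard Gaussian vector $g$. Then $I\xi=\langle g,\zeta(\omega^*)-\zeta(\omega_0)\rangle$. Averaging over $g$ completes the proof. ∎
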